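\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Mean Value Proof of the Error Bounds for the Mixed Finite Differences Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Gaussian smoothed gradient of a function of $n$ variables is an integral over the whole space. Boresta, Colombo, De Santis and Lucidi replace it with $n$ line integrals, which they discretize to obtain their mixed finite differences scheme. The theorem behind this replacement says that, for an $L$-Lipschitz gradient and a smoothing scale $\sigma$, the two estimates differ by at most $L\sigma\sqrt{n(15+7(n-1))}$. We prove it, with the smaller bound $L\sigma\sqrt{n(n-1)}$, by one application of the mean value theorem in one variable. The proof uses no integration by parts, computes no moment beyond the second, and does not compare either estimate with the true gradient. Short self-contained proofs of the deterministic error bound and of the variance properties of the discrete scheme are also given.
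\keywords{Gradient approximation \and Gaussian smoothing \and Derivative free optimization}
\end{abstract}

\section{Introduction}

Many algorithms for derivative free optimization (DFO) move along an approximate gradient built from function values \cite{LMW}. Besides finite differences, a common choice is to average the variations of the objective over all directions, with a uniform \cite{FKM} or a Gaussian \cite{NS} weight. These choices are compared in \cite{BCCS}. The Gaussian average $G_\sigma$ is an $n$-dimensional integral, so in practice it has to be sampled. Smoothing along one axis at a time gives an estimate $\overline G_\sigma$ that can be computed by quadrature. It appears in Zhang, Tran, Lu and Zhang \cite{ZTLZ} as directional Gaussian smoothing, and Boresta, Colombo, De Santis and Lucidi \cite{BCDL} derive from it their Normalized Mixed Finite Differences (NMXFD) scheme.

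The passage from one estimate to the other is justified by \cite[Theorem 2.1]{BCDL}: if $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{target}
\|G_\sigma(x)-\overline G_\sigma(x)\|\le L\sigma\sqrt{n\,(15+7(n-1))}.
\end{equation}
We know of two earlier ways to reach (\ref{target}). The first is the appendix of \cite{BCDL}, which expands two increments of $f$ at different intermediate points, splits the gradients into blocks and evaluates Gaussian moments up to order six.\footnote{Statements of \cite{BCDL} are numbered as in its arXiv version. The appendix of that version takes $E\|z\|^4$ to be $3(n-1)$ for $z\sim\mathcal N(0,I_{n-1})$, whereas the value is $n^2-1$. Our proof confirms that (\ref{target}) is nevertheless correct.} The second is shorter and combines known results. One shows, by Gaussian integration by parts or by differentiation under the integral sign, that $G_\sigma$ is an average of $\nabla f$, and deduces $\|G_\sigma-\nabla f\|\le L\sigma\sqrt n$; see \cite[(2.10)]{BCCS}. One then applies the one-dimensional case on each axis, as is done in \cite{ZTLZ} with \cite[Lemma 3]{NS}, and concludes by the triangle inequality. This gives $2L\sigma\sqrt n$, which implies (\ref{target}), and for $n>5$ is also smaller than the norm bound proved here. The representation as an average of gradients matters in this route: the plain Taylor estimate of \cite[Lemma 3]{NS} is of order $n^{3/2}$, too large for (\ref{target}).

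Our argument dispenses with that representation and with both comparisons with $\nabla f$. We subtract the two integrands first. What is left is the difference between the values of $f$ on two parallel lines, and the Lipschitz hypothesis directly bounds its slope. The ingredients are classical. Subtracting a term that does not depend on one coordinate is the leave-one-out step of Stein's method \cite{CGS}, and is used as a baseline in policy optimization \cite{Wu}. That a regression slope cannot exceed the largest derivative is also well known; see for instance \cite{Y}. Our contribution is only to apply these facts to the difference of the two integrands.

Section \ref{sec2} contains the definitions and the complete proof of (\ref{target}), followed by the convergence of $\overline G_\sigma$ to the gradient. Section \ref{sec3} proves the deterministic error bound for NMXFD, Section \ref{sec4} treats noisy function values, and Section \ref{sec5} concludes. None of the proofs relies on a cited result.

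\section{The Gradient Estimate}\label{sec2}

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $\sigma>0$. We write $e_1,\dots,e_n$ for the canonical basis, $\partial_i f$ for the partial derivatives, $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density on $\mathbb R$. With $s\sim\mathcal N(0,I_n)$, the two estimates have entries
\begin{equation}\label{defs}
(G_\sigma(x))_i=\frac1\sigma E\big[s_i\,f(x+\sigma s)\big],\qquad
(\overline G_\sigma(x))_i=\frac1\sigma E\big[s_i\,f(x+\sigma s_ie_i)\big].
\end{equation}
Let $\bar s_i=s-s_ie_i$ be the vector $s$ with its $i$-th entry set to zero. It is independent of $s_i$, and $E\|\bar s_i\|\le (E\|\bar s_i\|^2)^{1/2}=\sqrt{n-1}$. A function with Lipschitz gradient grows at most quadratically, so every expectation in the next proof is finite.

\begin{theorem}\label{main}
Suppose that $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. Then, for all $x\in\mathbb R^n$ and $\sigma>0$,
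\[
\|G_\sigma(x)-\overline G_\sigma(x)\|\le L\sigma\sqrt{n(n-1)}.
\]
In particular, (\ref{target}) holds.
\end{theorem}

\noindent\textbf{Proof}: Fix $i$ and compare $f$ on two parallel lines:
\[
u(t)=f(x+\sigma\bar s_i+te_i)-f(x+te_i).
\]
By (\ref{defs}), the $i$-th entry of $G_\sigma(x)-\overline G_\sigma(x)$ is $d_i=\sigma^{-1}E[s_i\,u(\sigma s_i)]$. Since $u(0)$ is independent of $s_i$, we have $E[s_i\,u(0)]=0$. Since $\partial_if$ is $L$-Lipschitz, we have $|u'(t)|\le L\sigma\|\bar s_i\|$ for all $t$. The mean value theorem therefore gives
\begin{equation}\label{key}
|d_i|=\frac1\sigma\Big|E\big[s_i\,\big(u(\sigma s_i)-u(0)\big)\big]\Big|
\le L\sigma\,E\big[s_i^2\,\|\bar s_i\|\big]
=L\sigma\,E\|\bar s_i\|\le L\sigma\sqrt{n-1}.
\end{equation}
Square and sum over $i$. \hfill$\square$

\medskip
The following two remarks are not needed for the theorem.

\begin{remark}
Up to the first inequality in (\ref{key}), the kernel enters only through integrability and the identity $E[s_i\,u(0)]=0$. This identity holds whenever the law of $s$ is invariant under a change of sign of $s_i$. For example, if $s$ in (\ref{defs}) is uniform on the unit ball, the same lines give $|d_i|\le L\sigma E[s_i^2]$. After division by $E[s_i^2]$, which makes them exact on linear functions, the two estimates then differ by at most $L\sigma\sqrt n$.
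\end{remark}

\begin{remark}
For a single entry, the order $\sqrt n$ in (\ref{key}) cannot be improved. Take $f(y)=y_1\|y\|$. Its gradient is continuous, and for $y\ne0$ its Hessian is $e_1\theta^T+\theta e_1^T+\theta_1(I-\theta\theta^T)$, where $\theta=y/\|y\|$. Thus $L=3$ is admissible in every dimension. At $x=0$ and for $n\ge2$, the inequality $\|s\|\ge(n-1)^{-1/2}\sum_{j\ge2}|s_j|$ gives
\[
d_1=\sigma E\big[s_1^2\|s\|-|s_1|^3\big]\ge\sigma\sqrt{2/\pi}\,\big(\sqrt{n-1}-2\big).
\]
\end{remark}

The convergence of $\overline G_\sigma$ to the gradient, \cite[Theorem 2.2]{BCDL}, can also be obtained without integrating by parts. The estimate must of course be defined, which is not the case for $f(y)=\exp(y_1^4)$, so we make this requirement explicit.

\begin{theorem}
Let $f$ be continuously differentiable, and suppose that the integrals defining $\overline G_\tau(x)$ converge absolutely for some $\tau>0$. Then $\overline G_\sigma(x)\to\nabla f(x)$ as $\sigma\to0$.
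\end{theorem}

\noindent\textbf{Proof}: Put $r(t)=f(x+te_i)-f(x)-t\,\partial_if(x)$. For $\sigma<\tau$, the relations $E[s_i]=0$ and $E[s_i^2]=1$ give
\[
(\overline G_\sigma(x))_i-\partial_if(x)=\frac1{\sigma^3}\int_{\mathbb R}t\,r(t)\,\varphi(t/\sigma)\,dt .
\]
Given $\varepsilon>0$, choose $\delta>0$ such that $|r(t)|\le\varepsilon|t|$ for $|t|\le\delta$. This interval contributes at most $\varepsilon$ in absolute value. For $|t|>\delta$ we have $\varphi(t/\sigma)\le\varphi(t/\tau)\,e^{-\delta^2(\sigma^{-2}-\tau^{-2})/2}$, and $t\,r(t)\,\varphi(t/\tau)$ is integrable. The remaining contribution is thus $\mathcal O(\sigma^{-3}e^{-\delta^2/(2\sigma^2)})$, which tends to zero. \hfill$\square$

\section{The Mixed Finite Differences Estimate}\label{sec3}

Fix $S>0$ and an integer $m\ge1$, and let $h=S/m$. The NMXFD estimate of \cite{BCDL} results from applying the trapezoidal rule on $[-S,S]$ to the line integrals in (\ref{defs}) and normalizing the weights:
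\begin{equation}\label{nmxfd}
(\widehat G_\sigma(x))_i=\sum_{j=1}^m a_j\,\frac{f(x+\sigma jh\,e_i)-f(x-\sigma jh\,e_i)}{2\sigma jh},
\qquad a_j=\frac{a_j'}{a_1'+\dots+a_m'} .
\end{equation}
Since $|\varphi'(t)|=t\varphi(t)$ for $t\ge0$, the weights of \cite{BCDL} can be written as
\begin{equation}\label{weights}
a_j'=2j^2h^3\varphi(jh)\quad(1\le j<m),\qquad a_m'=m^2h^3\varphi(mh).
\end{equation}
The $a_j$ are positive and add up to one.

The next statement is \cite[Theorem 3.1]{BCDL}. Its original proof is already short: it averages an error bound for central differences quoted from \cite{BCCS}. We keep the averaging, and avoid the quotation by the standard device of removing the Taylor polynomial at the outset.

\begin{theorem}\label{bias}
Suppose that $f$ is twice continuously differentiable, with $H$-Lipschitz Hessian on $\mathbb R^n$. Then, for all $x\in\mathbb R^n$,
\[
\|\widehat G_\sigma(x)-\nabla f(x)\|\le\sqrt n\,\frac{H\sigma^2S^2}{6}.
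\]
\end{theorem}

\noindent\textbf{Proof}: Formula (\ref{nmxfd}) is linear in $f$ and exact on quadratics, so we may assume that $f$, its gradient and its Hessian vanish at $x$. Integrating $|\partial_i^2f(x+te_i)|\le H|t|$ twice gives $|f(x+te_i)|\le H|t|^3/6$. As $jh\le S$, every quotient in (\ref{nmxfd}) is at most $H\sigma^2S^2/6$ in absolute value, and so is their weighted average. Square and sum over $i$. \hfill$\square$

\section{Error Variance with Noisy Data}\label{sec4}

Suppose now that the $N=2mn$ function values in (\ref{nmxfd}) carry uncorrelated additive errors with mean zero and variance $\lambda^2>0$. The mean of the estimation error is the noise-free error, to which Theorem \ref{bias} applies. By the variance of the error we mean the trace of its covariance matrix. The quotients in (\ref{nmxfd}) are uncorrelated, and the $j$-th has variance $\lambda^2/(2\sigma^2j^2h^2)$. For central finite differences (CFD) with step $\sigma h$ and for NMXFD, the variances are therefore
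\[
V_{\rm CFD}=\frac{n\lambda^2}{2\sigma^2h^2},\qquad
V_{\rm MXF}=V_{\rm CFD}\sum_{j=1}^m\frac{a_j^2}{j^2}.
\]
Propositions 4.1 and 4.2 of \cite{BCDL} state that $V_{\rm MXF}<V_{\rm CFD}$ for $m>1$ and that $V_{\rm MXF}=\mathcal O(1/N)$. The second is derived there from two quadrature error estimates. Both follow from one inequality on the weights.

\begin{proposition}
We have $V_{\rm MXF}\le a_1V_{\rm CFD}$. Consequently $V_{\rm MXF}<V_{\rm CFD}$ for $m>1$, and for every $m\ge1$
\[
V_{\rm MXF}\le\frac{6\,n^2\lambda^2\,e^{S^2/2}}{\sigma^2S^2}\cdot\frac1N .
\]
\end{proposition}

\noindent\textbf{Proof}: Since $\varphi$ decreases on $[0,S]$, formula (\ref{weights}) shows that
\[
\tfrac12\,e^{-S^2/2}\,a_1\le\frac{a_j}{j^2}\le a_1,\qquad j=1,\dots,m .
\]
The upper bound gives $\sum_ja_j^2/j^2\le a_1\sum_ja_j=a_1$, and $a_1<1$ when $m>1$. The lower bound, together with $\sum_ja_j=1$ and $\sum_jj^2\ge m^3/3$, gives $a_1\le6e^{S^2/2}/m^3$. Substituting $h=S/m$ and $m=N/(2n)$ in $a_1V_{\rm CFD}$ yields the last claim. \hfill$\square$

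\section{Conclusions}\label{sec5}

The distance between the Gaussian smoothed gradient and its coordinatewise version is controlled by a single fact: on two parallel lines, the slopes of $f$ differ by at most $L$ times the distance between the lines. This proves the bound of \cite{BCDL} under the same hypothesis and with a smaller constant, and the argument carries over to the uniform kernel. The bias and variance bounds for NMXFD need only its exactness on quadratics and a comparison of its weights. Since the scheme itself is unchanged, we refer to \cite{BCDL} for its numerical performance.

\end{document}
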